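# Topology Privacy from Every Initial State by Feedback: Graph Conditions and Low-Rank Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when static feedback can make the data of a strongly connected consensus network rank deficient, so that they no longer determine the topology. The feedback must keep the weights nonnegative, add no link and preserve the consensus value. It may be computed from the initial state. Li, He, Hendrickx and Dimarogonas obtained such feedback under algebraic conditions on the nominal weights. We give conditions on the graph that apply to all nominal weights, observation matrices and initial states. First, feedback exists on every strongly 3-connected digraph and on every digraph with $n$ nodes and more than $(n-1)(n+2)/2$ links, and this count is sharp. Among bidirectional networks, paths are the only exceptions. Then, we bound how far the rank can be reduced. On a bidirectional network of diameter $D$ and radius $r$, it can always be brought down to $3r+1$, while some initial state forces rank at least $D+1$ under full observation. The results concern existence and do not bound the convergence rate.

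## I. Introduction

The trajectory of a consensus protocol carries information about the weights that produced it. An observer whose data matrix has rank $n$, the number of nodes, can recover the topology matrix up to similarity. With access to all states, the recovery is exact.

### A. Motivations

Li, He, Hendrickx and Dimarogonas [1], extending [2], proposed to lower this rank by adding a feedback $K$ to the topology matrix $W$. They call this problem $P_a$. Their Theorem 1 solves it when $W$ has more than $3n-1$ nonzero entries and $\ker W\cap\ker C\ne\{0\}$, where $C$ is the observation matrix. The kernel condition requires the nominal network to be unobservable already. Their Theorem 2 covers $C=I$, but it needs a sum of eigenmodes of $W$ to vanish wherever $W$ does.

Two questions remain. Which networks can be protected whatever their weights, their initial state and their observer? How small can the rank be made?

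### B. Related Works

Several designs hide part of a linear system from an observer. They include low-rank controllers [3], structured perturbations that make a mode unobservable [4], and observability blocking by eigenstructure assignment [5]. Gill and Li [6] describe the networks that produce identical outputs. These works do not address the joint constraints of $P_a$, and observability cannot be blocked when $C=I$.

The closest mathematical results concern multiple eigenvalues of matrices with a given graph. Fiedler [7] showed that paths are the only graphs that force a symmetric matrix to have simple spectrum. Fallat, Gupta and Lin [8] determined the multiplicity lists of weighted Laplacians for stars, paths, complete graphs and small graphs. The number of distinct eigenvalues is compared with the diameter in [9]. Our setting differs in three ways: the stationary vector is arbitrary and prescribed, links may be one-way, and only the modes excited by the initial state count.

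Four of our tools come from earlier work. They are the distance bound on controllable subspaces [10], the separation of time scales [11, Ch. II], the sign reversal of an eigenvector around a degeneracy [12], and Colin de Verdière's use of transversality to carry spectral properties through a contraction [13].

### C. Contributions

In the following results the network is strongly connected, and $K$ may depend on the initial state $x_0$ unless stated otherwise.

- We prove that $P_a$ is solvable for every $C$ and $x_0$ if contracting one strongly connected set produces a two-way triangle, or three cycles that meet only at that set and satisfy a parity condition (Theorem 1). This covers all strongly 3-connected digraphs. It also gives the exact link count that suffices without the kernel condition (Corollary 1).
- We show that a bidirectional network can be protected for all $C$ and $x_0$ if and only if it is not a path. In that case a single $K$ serves all $C$ and $x_0$ (Proposition 1).
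- We reduce the rank to $3r+1$, for every $x_0$, whenever the network grows from one node in $r$ layers whose nodes each have an in-neighbor and an out-neighbor in earlier layers (Theorem 2). On every bidirectional network, this determines the optimal worst-case rank within a factor of three (Corollary 2).

Section II states the problem. Section III derives the graph conditions, and Section IV gives the low-rank design. Section V contains examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

Let $\mathcal G$ be a digraph on $n\ge2$ nodes, with a *link* $j\to i$ when $i\ne j$ and $W_{ij}>0$. A link is *two-way* if its reverse is also a link, and $\mathcal G$ is *bidirectional* if all links are two-way. It is *strongly $k$-connected* if $n>k$ and it stays strongly connected after fewer than $k$ nodes are deleted. A *cluster* is a nonempty node set that induces a strongly connected subgraph. We write $\mathbf 1$ for the all-one vector and $e_i$ for the $i$-th unit vector.

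### A. Network System Model

**Assumption 1.** $W$ is row-stochastic and $\mathcal G$ is strongly connected.

This assumption holds throughout. Let $\pi>0$ satisfy $\pi^\top W=\pi^\top$ and $\pi^\top\mathbf 1=1$. We call $\pi_i$ the *mass* of node $i$, and all averages are weighted by mass. With feedback, the system is
$$x_{t+1}=(W+K)x_t,\qquad y_t=Cx_t,\qquad C\in\mathbb R^{m\times n}.$$

We call $K$ *admissible* if $W+K\ge0$, if $K_{ij}=0$ whenever $i\ne j$ and $W_{ij}=0$, and if $(W+K)^t\to\mathbf 1\pi^\top$. These are the constraints of [1], with convergence understood as in Lemma 1 there. Thus a feedback designed for one initial state must still preserve the consensus value from all of them.

### B. Problem of Interest

From $T\ge nm+n-1$ outputs, the observer forms the block Hankel matrix
$$Y=Q_o\,[x_0,\dots,x_{T-n}],$$
where $Q_o$ is the observability matrix of $(W+K,C)$.

**Problem $P_a$.** Given $W$, $C$ and $x_0$, find a nonzero admissible $K$ such that $\operatorname{rank}Y<n$.

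As in [1], the observer knows neither the graph nor the design. We will bound the quantity
$$\rho(L,x)=\dim\operatorname{span}\{\mathbf 1,x,Lx,L^2x,\dots\}.$$
If $\rho=\rho(W+K,x_0)$, the matrices with unit row sums that reproduce the entire state trajectory form an affine space of dimension $n(n-\rho)$.

## III. Privacy Preservation Conditions Analysis

Sec. III-A describes admissible feedback in terms of flows. Sec. III-B proves the general solvability condition, and Sec. III-C turns it into conditions on the graph alone.

### A. Admissible Feedback and Time Scales

A *circulation* $f$ assigns a flow $f_{ij}\ge0$ to each link $j\to i$, with equal inflow and outflow at every node. It *spans* a node set if its support is a strongly connected digraph on exactly that set. By convention, the zero flow spans a single node. Define
$$(L_fx)_i=\frac1{\pi_i}\sum_j f_{ij}(x_i-x_j).$$
Then $L_f\mathbf 1=0$ and $\pi^\top L_f=0$. If $f$ spans all nodes, $L_f$ is invertible modulo constant vectors.

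**Lemma 1.** *If $K$ is admissible, then $W+K=I-L_f$ for a circulation $f$ spanning $\mathcal G$. Conversely, for every such $f$ and all small $\alpha>0$, the feedback $K=I-W-\alpha L_f$ is nonzero and admissible, and $\operatorname{rank}Y\le\rho(L_f,x_0)$ for every $C$.*

*Proof.* An admissible $W+K$ is stochastic and irreducible with stationary vector $\pi$, so take $f_{ij}=\pi_i(W+K)_{ij}$. Conversely, for small $\alpha$ the matrix $I-\alpha L_f$ is stochastic and irreducible, has positive diagonal, and has stationary vector $\pi$. Its powers therefore tend to $\mathbf 1\pi^\top$. It equals $W$ for at most one $\alpha$. Finally, each $x_t$ is a polynomial in $L_f$ applied to $x_0$. ∎

**Lemma 2** (distance bound, cf. [10]). *If $C=I$ and $x_0=e_v$, every admissible $K$ gives $\operatorname{rank}Y\ge1+\max_i\operatorname{dist}(v,i)$.*

*Proof.* Distances from $v$ in the graph of $W+K$ are finite and no smaller than in $\mathcal G$. A node at distance $t$ in that graph has state zero before time $t$ and positive state at time $t$. Choosing one node at each distance gives a nonsingular triangular submatrix of $Y$. ∎

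For a cluster $H$, let $\mathcal G/H$ be the network in which $H$ is contracted to one node carrying its total mass. A circulation $g$ induces a circulation on $\mathcal G/H$, with operator $\bar L_g$. Every directed cycle of $\mathcal G/H$ lifts to $\mathcal G$ by inserting a path inside $H$.

Write $\mathbb R^n=\mathcal F\oplus\mathcal S$. Here $\mathcal F$ consists of the vectors supported on $H$ with average zero, and $\mathcal S$ of the vectors constant on $H$. The $\mathcal F$-component of $x$ is identified with $x|_H$ modulo constants. Its $\mathcal S$-component $\bar x$ replaces the entries on $H$ by their average, and is regarded as a vector on $\mathcal G/H$.

**Lemma 3.** *Let $f$ span $H$ and let $g$ be a circulation. For small $|\varepsilon|$, uniformly on compact sets of $(f,g)$, there are smooth matrix functions $U,A,B$ of $(f,g,\varepsilon)$ such that $U\mathbf 1=\mathbf 1$ and*
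$$U^{-1}(L_f+\varepsilon L_g)U=A\oplus\varepsilon B\quad\text{on }\mathcal F\oplus\mathcal S.$$
*At $\varepsilon=0$ we have $U=I$ and $B=\bar L_g$, and $A=L_f|_{\mathcal F}$ is invertible.*

*Proof.* The operator $L_f$ vanishes on $\mathcal S$ and is invertible on $\mathcal F$. Let $P_\varepsilon$ be the spectral projection of $L_f+\varepsilon L_g$ for its eigenvalues near zero. It is smooth by the contour integral formula, it fixes $\mathbf 1$, and $P_0x=\bar x$. Put
$$U=P_\varepsilon P_0+(I-P_\varepsilon)(I-P_0).$$
Since $UP_0=P_\varepsilon U$, the transformed matrix is block diagonal. Its $\mathcal S$-block vanishes at $\varepsilon=0$. As $L_fP_0=P_0L_f=0$, the derivative of that block at $\varepsilon=0$ is $P_0L_gP_0=\bar L_g$. ∎

### B. Solve $P_a$ by a Loop of Weights

Suppose a real left eigenvector changes sign as the weights travel around a loop. Then it is orthogonal to $x_0$ somewhere on the loop, whatever $x_0$ is. The next lemma, proved in the Appendix, makes this argument stable under perturbation.

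Let $M(\varphi,\sigma)$ be a continuous family of real square matrices, with $|\sigma|\le1$ and period $180^\circ$ in $\varphi$. We call it *twisted* if both of the following hold.

- The kernel of $M(\varphi,0)$ is spanned by a continuous nonzero vector $v(\varphi)$ with $v(180^\circ)=-v(0)$.
- The product $\sigma\det M(\varphi,\sigma)$ is nonzero and of one sign for all $\sigma\ne0$.

**Lemma 4.** *Let $M$ be twisted, and let $M'$ be a continuous periodic family that is uniformly close enough to $M$. For every continuous periodic vector $y(\varphi,\sigma)$, the matrix $[M',y]$ has a nonzero left null vector at some point.*

An *ear* of a cluster $H$ is a directed cycle of $\mathcal G/H$ through the contracted node. Its other nodes form its *interior*. An ear is *odd* if some value occurs an odd number of times among its interior masses. This is automatic when the interior has odd size or the masses are distinct.

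**Theorem 1.** *Suppose that some cluster $H$ satisfies one of the following conditions:*

1. *$H$ has three odd ears with disjoint interiors;*
2. *$\mathcal G/H$ contains a triangle of two-way links.*

*Then for every $x_0$ there is a nonzero admissible $K$ that solves $P_a$ for every $C$.*

*Proof.* We construct a twisted family $M=\bar L_g-I$ in each case, and then return to $\mathcal G$.

*i) Three ears.* Call the contracted node $0$, let $\pi_0$ be its mass, and send flow $g_j$ around ear $j$. Consider the equation $Mv=0$. Off the ears it says $v_i=0$. At an interior node $i$ of ear $j$ with predecessor $i'$, it says $v_{i'}=(1-\pi_i/g_j)v_i$.

Let $Q_j=\prod_i(1-\pi_i/g_j)$, taken over the interior of ear $j$, and let $u_j$ be the last interior value. Eliminating the other values leaves
$$Q_ju_j=v_0,\qquad \sum_{j=1}^3\big(g_ju_j-(g_j-\pi_0/3)v_0\big)=0.$$

Keep $g_j$ near a mass of odd multiplicity on ear $j$. Then $c_j=g_j-(g_j-\pi_0/3)Q_j$ is positive. The function $\tau_j=Q_j/c_j$ of $g_j$ has a zero of odd order, so it is a local homeomorphism. With $\beta_j=c_ju_j$, the equations become
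$$\tau_j\beta_j=v_0\quad(j=1,2,3),\qquad\beta_1+\beta_2+\beta_3=0.\tag{1}$$
All pivots used are continuous and nonzero. Hence $\det M$ is a nonvanishing continuous multiple of $\tau_1\tau_2+\tau_2\tau_3+\tau_3\tau_1$.

For small $\delta>0$, choose the flows so that
$$\tau_j=\delta\big(1+(2+\sigma)\cos2\varphi_j\big),\qquad\varphi_j=\varphi+120^\circ j.$$
Then $\tau_1\tau_2+\tau_2\tau_3+\tau_3\tau_1=-\tfrac34\delta^2\sigma(4+\sigma)$. At $\sigma=0$, the identity $(1+2\cos2\theta)\sin\theta=\sin3\theta$ shows that
$$\beta_j=\sin\varphi_j,\qquad v_0=\delta\sin3\varphi$$
solves (1). The solution space is one-dimensional because the $\tau_j$ do not all vanish. This solution changes sign after $180^\circ$, so $M$ is twisted.

*ii) A triangle.* Put symmetric flows $g_{ij}=g_{ji}$ on the triangle, so that $M=-I$ on the other nodes. Let $\omega\in\mathbb R^3$ list the masses of the triangle, and let $\Omega$ be their sum. Take a basis $\mathbf 1,e,e'$ of $\mathbb R^3$ with $\omega^\top e=\omega^\top e'=0$. In this basis, the symmetric form $\operatorname{diag}(\omega)M$ on the triangle is
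$$(-\Omega)\oplus S(g).\tag{2}$$
The map $g\mapsto S(g)$ is an affine bijection onto the symmetric $2\times2$ matrices. It vanishes at the positive flow $g_{ij}=\omega_i\omega_j/\Omega$. Choose nearby flows with $S=\delta R_\varphi\operatorname{diag}(\sigma,1)R_\varphi^\top$, where $R_\varphi$ is rotation by $\varphi$. The resulting family is twisted.

*iii) Return to $\mathcal G$.* In both cases $g$ is a combination of three cycles, which we lift to $\mathcal G$. Fix circulations $f$ spanning $H$ and $h$ spanning $\mathcal G$, and put
$$L=\varepsilon^{-1}L_f+L_g+\varepsilon L_h.\tag{3}$$
By Lemma 3, $U^{-1}LU=\varepsilon^{-1}A\oplus B$, and $B-I\to M$ uniformly as $\varepsilon\to0$.

For small $\varepsilon>0$, apply Lemma 4 to $B-I$ and the $\mathcal S$-component of $U^{-1}x_0$. At some point of the family we obtain $q\ne0$ with $q^\top L=q^\top$ and $q^\top x_0=0$. Also $q^\top\mathbf 1=q^\top L\mathbf 1=0$. Thus $\rho(L,x_0)<n$, and Lemma 1 supplies $K$. ∎

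### C. Conditions on the Graph Alone

**Corollary 1.** *$P_a$ is solvable for every $W$ on $\mathcal G$, every $C$ and every $x_0$ in each of the following cases:*

1. *$\mathcal G$ is strongly 3-connected;*
2. *the two-way links of $\mathcal G$ do not form a disjoint union of paths;*
3. *$\mathcal G$ has more than $(n-1)(n+2)/2$ links.*

*The conclusion fails for every bidirectional path. For every $n\ge2$, it also fails for some digraph with exactly $(n-1)(n+2)/2$ links.*

*Proof.* In case 1, take a cluster $H$ that is maximal among those leaving at least three nodes outside. After at most two outside nodes are deleted, an ear of $H$ remains. By Menger's theorem, $H$ has three ears with disjoint interiors. Adding one interior to $H$ gives a larger cluster, so the other two interiors are single nodes. By symmetry all three are single nodes, and Theorem 1 applies.

In case 2, the two-way links have a node of degree at least three or contain a cycle. Such a node has three one-node ears. Contracting all but two adjacent nodes of such a cycle gives a two-way triangle.

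If case 2 fails, at most $n-1$ pairs are linked in both directions. There are then at most $\binom n2+n-1=(n-1)(n+2)/2$ links, which proves case 3.

Finally, consider the digraph with a link $j\to i$ for all $j\ge i-1$, $j\ne i$. It has exactly this many links, and $\operatorname{dist}(1,n)=n-1$. A path also has two nodes at distance $n-1$. In both cases Lemma 2 forces rank $n$. ∎

For bidirectional networks, the dependence on $x_0$ can be removed. The next result is a version of Fiedler's theorem [7] with prescribed masses. The first part of its proof uses the classical construction of multiple eigenvalues on trees [14].

**Proposition 1.** *If $\mathcal G$ is bidirectional and is not a path, one admissible $K$ solves $P_a$ for all $C$ and $x_0$.*

*Proof.* It suffices to find a spanning $f$ with $\dim\ker(L_f-I)\ge2$. Every $x_0$ is then orthogonal to some left eigenvector with eigenvalue $1$.

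Suppose a node $v$ has degree at least three. Put symmetric flows on a spanning tree that contains three edges at $v$. By the Perron–Frobenius theorem, the block of $L_f$ on each branch at $v$ has a positive eigenvalue. Rescale the flows of three branches, including their edges to $v$, to make these eigenvalues equal to $1$. Combinations of the three eigenvectors, extended by zero, satisfy $L_fx=x$ outside row $v$. That row imposes only one linear condition.

Otherwise $\mathcal G$ is a cycle. Let $H$ contain all but two adjacent nodes. Put symmetric flows $1/\varepsilon$ on the path $H$ and symmetric flows $g$ on the remaining three edges. Write the symmetric form $\operatorname{diag}(\pi)(L_f-I)$ in a basis of $\mathcal F$ followed by $\mathbf 1,e,e'$. Its Schur complement onto $e,e'$ is smooth up to $\varepsilon=0$, where it equals $S(g)$ from (2). By the implicit function theorem, it vanishes for suitable $g>0$ when $\varepsilon$ is small. ∎

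**Remark 1.** The hypothesis of [1, Theorem 1] is of a different kind, and its link count can simply be dropped. If $(W,C)$ is unobservable, then $K=(I-W)/2$ is admissible and keeps the unobservable eigenvector. Theorem 1 and Corollary 1 apply to observable networks, including the case $C=I$.

## IV. Low-Rank Preservation Design

This section removes many modes at once. Each layer of the network runs on its own time scale, where it looks like a star and contributes at most three modes. The main difficulty is that an arbitrary initial state may be invisible on some time scales. We then have to follow the weak signal that leaks in from another scale.

Vectors on a network are now taken modulo constants. Let $A(s)$ and $y(s)$ depend smoothly on weights $s$. A *regular zero of degree $d$* of $p(A)y$ is a pair $(s,p)$ with three properties:

- $p$ is monic of degree $d$, and $p(0)\ne0$;
- $p(A(s))y(s)=0$;
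- the derivative of this expression in $s$ and the lower coefficients of $p$ is surjective.

Regular zeros persist under small smooth perturbations, by the implicit function theorem. If $A$ is invertible, replacing $y$ by a nonzero multiple of $A^{\pm1}y$ leaves them unchanged, since this multiplies the expression by an invertible matrix.

### A. Design on a Star

Consider a star with center mass $\mu_0$, leaf masses $\mu_1,\dots,\mu_k$ and symmetric flows $\mu_wa_w$. We call $a_w>0$ the *rate* of leaf $w$. In the coordinates "leaf value minus center value", its operator is
$$B=\operatorname{diag}(a)+\mathbf 1b^\top,\qquad b_w=\mu_wa_w/\mu_0.$$

**Lemma 5.** *Let $y\in\mathbb R^k$ with $y_1\ne0$. For all but finitely many $\alpha>0$, $p(B)y$ has regular zeros of degree $\min(k,3)$ with rates arbitrarily close to $a^0=(\alpha,1,\dots,1)$.*

*Proof.* For $k=1$, take $p(\lambda)=\lambda-B$. For $k\ge2$ we proceed in three steps.

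*i) The base point.* Put $\mu=\sum_{w\ge2}\mu_w$ and $\beta=\mu/\mu_0$, and let $\eta$ be the average of $y_2,\dots,y_k$. Split $y=y'+y''$ with $y'=(y_1,\eta,\dots,\eta)^\top$.

At $a^0$ we have $By''=y''$. The plane $\mathcal P=\operatorname{span}\{e_1,\mathbf 1\}$ is invariant and contains the range of $B-I$. Using the first entry and the common value of the others as coordinates,
$$B|_{\mathcal P}=\begin{pmatrix}\alpha+b_1&\beta\\ b_1&1+\beta\end{pmatrix}.$$
Its characteristic polynomial $q_0$ satisfies $q_0(0)>0$ and $q_0(1)=\beta(\alpha-1)$. Put $\kappa=(1-\alpha)\eta+b_1(y_1-\eta)$. Then
$$\det[y',By']=y_1\kappa+\beta\eta(y_1-\eta).$$

Both $\kappa$ and this determinant are affine in $\alpha$. If $\kappa$ is nonconstant, so is the determinant. If $\kappa$ is constant, then $\eta=(\mu_1/\mu_0)(y_1-\eta)$, so $\eta$ and $y_1-\eta$ have the sign of $y_1$. In that case $\kappa=\eta\ne0$ and the determinant is positive.

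We exclude $\alpha=1$ and the finitely many zeros of these two functions. For $k=2$, the pair $(a^0,q_0)$ is then a regular zero.

*ii) The derivative.* For $k\ge3$, let $p=(\lambda-1)q$ with $q$ monic quadratic. Put $v=q(B)y$ and $F=(B-I)v$. At $(a^0,q_0)$ we have $v=q_0(1)y''$ and $F=0$.

A variation $\delta q$ changes $F$ by $\delta q(B)(B-I)y'$, and these vectors span $\mathcal P$. For $w\ge2$,
$$\partial F/\partial a_w\equiv q_0(1)(y_w-\eta)\,e_w\pmod{\mathcal P}.$$
Let $Z=\{w\ge2:y_w=\eta\}$, and let $N$ contain the other indices $w\ge2$. If $Z$ is empty, the base point is regular.

*iii) Leaves at the average.* Suppose $Z\ne\emptyset$, and let $\mathcal Q$ be the space of vectors constant on $Z$. Entrywise,
$$v_w=q(a_w)y_w+a_wb^\top y+c,\qquad F_w=(a_w-1)v_w+b^\top v,\tag{4}$$
where the scalar $c$ does not depend on $w$.

Fix $a_1=\alpha$, and set $a_w=1+t$ on $Z$. Then $F\in\mathcal Q$. By step ii), the derivatives in $q$ and $(a_w)_{w\in N}$ span $\mathcal Q$. The implicit function theorem gives a smooth curve of zeros, parametrized by small $t$, along which these derivatives still span $\mathcal Q$.

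Put $\psi(\lambda)=q(\lambda)\eta+\lambda b^\top y+c$, whose coefficients depend smoothly on $t$. For $w\in Z$, (4) gives
$$\partial F/\partial a_w\equiv\big(\psi(1+t)+t\psi'(1+t)\big)e_w\pmod{\mathcal Q}.\tag{5}$$
It remains to show that this coefficient is nonzero for small $t\ne0$.

At $t=0$ we have $\psi(1)=0$ and $\psi'(1)=q_0'(1)\eta+b^\top y=\kappa$. The equations $F_w=0$ on $Z$ give $b^\top v=-t\psi(1+t)=O(t^2)$. The other equations then give $v_1=O(t^2)$, and $a_w-1=O(t^2)$ on $N$. Hence
$$v_w=\begin{cases}q(1)(y_w-\eta)+\psi(1)+O(t^2),&w\in N,\\ \psi(1)+\kappa t+O(t^2),&w\in Z.\end{cases}$$

Let $\mu_Z$ be the mass of $Z$. Since $\sum_{w\in N}\mu_w(y_w-\eta)=0$, the relation $b^\top v=O(t^2)$ becomes $\mu\psi(1)+\mu_Z\kappa t=O(t^2)$. The coefficient in (5) is therefore $(2-\mu_Z/\mu)\kappa t+O(t^2)$, which is nonzero for small $t\ne0$. ∎

### B. The Layered Design

The next lemma joins two time scales. In it, $f$ spans a cluster $H$, the circulation $g$ spans $\mathcal G/H$, and both are parametrized by positive weights on fixed cycles.

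**Lemma 6.** *Let $L=L_f+\varepsilon L_g$, and let $x(f,g,\varepsilon)$ be smooth. Assume that, at $\varepsilon=0$:*

1. *$(f_0,p)$ is a regular zero of $p(L_f)\,x|_H$, with $g=g_0$ fixed;*
2. *$(g_0,q)$ is a regular zero of $q(\bar L_g)\,\bar x$, with $f=f_0$ fixed;*
3. *$x|_H$ does not depend on $g$, or $\bar x$ does not depend on $f$.*

*Then, for all small $\varepsilon>0$, $P(L)x$ has a regular zero with $\deg P=\deg p+\deg q$. Its weights $(f,g)$ tend to $(f_0,g_0)$ as $\varepsilon\to0$.*

*Proof.* With Lemma 3, write $U^{-1}x=\xi\oplus\zeta$ and $\Phi=p(A)\xi\oplus q(B)\zeta$. At $\varepsilon=0$, the derivative of $\Phi$ in $(f,p)$ and $(g,q)$ is block triangular with surjective diagonal blocks. So for small $\varepsilon$, $\Phi$ has a nearby zero with surjective derivative.

Let $d=\deg q$ and $P(\lambda)=p(\lambda)\,\varepsilon^dq(\lambda/\varepsilon)$. Then
$$P(L)x=U\big(\varepsilon^dq(A/\varepsilon)\oplus\varepsilon^dp(\varepsilon B)\big)\Phi.$$
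The factor before $\Phi$ is invertible for small $\varepsilon>0$, because $\varepsilon^dq(A/\varepsilon)=A^d+O(\varepsilon)$ and $p(\varepsilon B)=p(0)I+O(\varepsilon)$. Also $P(0)\ne0$. ∎

A *layering* is a sequence of disjoint nonempty node sets $V_0,\dots,V_r$ such that $V_0$ is a cluster and each $w\in V_j$, $j\ge1$, has an in-neighbor $w^-$ and an out-neighbor $w^+$ in
$$H_{j-1}=V_0\cup\dots\cup V_{j-1}.$$
Each $H_j$ is then a cluster. The layers need not cover the network.

For each such $w$, complete $w^-\to w\to w^+$ to a cycle by a path inside $H_{j-1}$. The positive weights of these cycles are our design variables.

**Lemma 7.** *Suppose that $|V_0|=1$ and the layers cover the network. Let $x$ be nonconstant, and let $\mathcal N$ be a finite set of strictly positive probability vectors. Then $p(L)x$ has a regular zero of degree $\sum_{j=1}^r\min(|V_j|,3)$ at which $z=L^{-1}x$ satisfies*
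$$z_i\ne\nu^\top z\quad\text{for all nodes $i$ and all }\nu\in\mathcal N.\tag{6}$$

Condition (6) ensures that the signal reaches any layers added later.

*Proof.* We use induction on $r$, for arbitrary positive masses. Put $H=H_{r-1}$ and $L=L_f+\varepsilon L_g$, where $g$ uses the cycles of $V_r$ and $f$ uses the others. On $\mathcal G/H$, the circulation $g$ is a star with leaves $V_r$ and rates $a_w$.

*Case 1: $\bar x$ is nonconstant.* Let $\chi$ be the average of $x$. Some leaf differs in value from both $\chi$ and the center. Indeed, take a largest leaf if the center is at most $\chi$, and a smallest leaf otherwise. Call this leaf $1$.

The vector $\bar z=\bar L_g^{-1}\bar x$ has leaf-minus-center values $(x_w-\chi)/a_w$. Viewing it as a vector constant on $H$, we get
$$\bar z_i-\nu^\top\bar z=\sum_{w\in V_r}(\delta_{iw}-\nu_w)\frac{x_w-\chi}{a_w}.\tag{7}$$
The coefficient of $1/a_1$ is nonzero, since $0<\nu_1<1$. Hence all the expressions (7) are nonzero at $(\alpha,1,\dots,1)$, except for finitely many $\alpha$.

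If $|H|\ge2$ and $x$ is constant on $H$, we also require $L_gx$ to be nonconstant on $H$. This excludes at most one more $\alpha$. Indeed, the entry of $L_gx$ at the out-neighbor $1^+$ is a nonconstant affine function of $a_1$, while its other entries on $H$ do not involve $a_1$.

These requirements are open. Lemma 5 therefore gives a regular zero for $\bar x$ whose weights $g_0$ satisfy all of them. If $|H|=1$, we are done, and this is the base of the induction. Otherwise there are two possibilities.

- If $x|_H$ is nonconstant, apply the induction hypothesis to $x|_H$, and then Lemma 6 to $x$.
- If $x|_H$ is constant, replace $x$ by $L_gx=\varepsilon^{-1}Lx$. Its contraction is $\bar L_g\bar x$, which is independent of $f$ and has the same regular zeros as $\bar x$. Apply the induction hypothesis to $(L_{g_0}x)|_H$, and then Lemma 6 to $L_gx$.

Either way we obtain a regular zero for the original $x$. By Lemma 3, $\varepsilon L^{-1}x\to\bar z$. So (6) holds for small $\varepsilon$.

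*Case 2: $\bar x$ is constant.* After subtracting a constant, $x$ vanishes on $V_r$ and has average zero on $H$. In particular, $x|_H$ is nonconstant.

Extend a vector $u$ on $H$ to the whole network by $(Eu)_w=u_{w^-}$ for $w\in V_r$. Then $L_gEu$ vanishes on $V_r$ and has average zero. Write $L'_gu$ for its restriction to $H$. It follows that
$$L^{-1}x=E\,(L_f+\varepsilon L'_g)^{-1}x|_H.\tag{8}$$
This vector is smooth up to $\varepsilon=0$. There it equals $Eu$ with $u=L_f^{-1}x|_H$, which is independent of $g$.

Apply the induction hypothesis to $x|_H$, using the normalized masses of $H$ and the vectors $E^\top\nu$, $\nu\in\mathcal N$. All of these are strictly positive probability vectors on $H$. We obtain a regular zero for $x|_H$, and hence for $u$.

By (6), each $u_{w^-}$ differs from the average of $u$ on $H$. So the contraction of $Eu$ is nonconstant, and Lemma 5 gives a regular zero for it. Lemma 6 now applies to the vector (8), and yields a regular zero for $x$.

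Finally, $L^{-1}x\to Eu$. Every entry of $Eu$ is an entry of $u$, and so differs from $(E^\top\nu)^\top u=\nu^\top Eu$. This proves (6) for small $\varepsilon$. ∎

### C. Analysis of the Achievable Rank

**Theorem 2.** *Let $V_0,\dots,V_r$ be a layering of $\mathcal G$. Suppose that one of the following holds:*

1. *$|V_0|=1$, and $x_0$ is arbitrary;*
2. *some node of $V_1\cup\dots\cup V_r$ starts at a value different from the average of $x_0$ on $V_0$.*

*Then there is a nonzero admissible $K$, depending on $x_0$, such that for every $C$*
$$\operatorname{rank}Y\le\rho(W+K,x_0)\le n-\sum_{j=1}^r\max(|V_j|-3,\,0).\tag{9}$$
*If the layers cover $\mathcal G$, the right side is at most $|V_0|+3r$.*

*Proof.* Let $\mathcal G'$ be the network on $H_r$ with $V_0$ contracted, and let $x'$ be the vector that $x_0$ induces on it. Take $L$ as in (3), where $f$ spans $V_0$, $h$ spans $\mathcal G$, and $g$ is lifted from the design cycles of $\mathcal G'$.

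Suppose first that $x'$ is nonconstant. Lemma 3 splits off a block of dimension $|V_0|-1$. The remaining block is a smooth perturbation of $\bar L_g$ on $\mathcal G/V_0$. Since $g$ spans $\mathcal G'$, the same projection argument splits off a further block of dimension $n-|H_r|$.

The block that is left has dimension $\sum_{j\ge1}|V_j|$. At $\varepsilon=0$ it is the operator of $g$ on $\mathcal G'$, and the component of $x_0$ in it is $x'$. The regular zero from Lemma 7 persists for small $\varepsilon>0$. This component is therefore annihilated by a monic polynomial of degree $\sum_{j\ge1}\min(|V_j|,3)$. Adding the dimensions of the other two blocks, and one for the constants, gives (9) through Lemma 1.

If $x'$ is constant, condition 2 fails. Hence $|V_0|=1$, $L=L_g+\varepsilon L_h$, and $x_0$ is constant on $H_r$. Note that $L_g$ annihilates every vector that is constant on $H_r$.

If all the vectors $L_h^\ell x_0$ are constant on $H_r$, then $\rho(L,x_0)\le n-|H_r|+1$, which implies (9). Otherwise let $\ell$ be the first exponent for which $\hat x=L_h^\ell x_0$ is nonconstant on $H_r$. Then $L^\ell x_0=\varepsilon^\ell\hat x$ for every $g$. Since $L$ is invertible modulo constants, $\rho(L,x_0)=\rho(L,\hat x)$. The first part of the proof applies to $\hat x$. ∎

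To measure the best guarantee available for a network, define
$$R^*(W)=\max_{C,\,x_0}\ \min_{K\text{ admissible}}\operatorname{rank}Y.$$

**Corollary 2.** *If $\mathcal G$ is bidirectional with diameter $D$ and radius $r$, then every $W$ on $\mathcal G$ satisfies*
$$D+1\le R^*(W)\le3r+1\le3D+1.$$
*If $\mathcal G$ is a strongly $k$-connected digraph with $k\ge5$, then $R^*(W)\le n-k+4$.*

*Proof.* The lower bound is Lemma 2. For the first upper bound, apply Theorem 2 to the distance layers around a central node.

For the last claim, a constant $x_0$ gives rank at most one. Otherwise let $V_1$ consist of $k-1$ nodes, one of which starts away from $\pi^\top x_0$, and let $V_0$ contain the rest. This is a layering by strong $k$-connectivity, and condition 2 holds. ∎

**Remark 2.** The designs are computed centrally and executed locally. They use widely separated weights, so consensus may be slow. The rank reduction also relies on exact weights and, outside Proposition 1, on exact knowledge of $x_0$.

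## V. Illustrative Examples

*Bidirectional networks.* On an $N\times N$ grid with $N$ odd, Corollary 2 gives $2N-1\le R^*\le3N-2$. For $N=101$ the network has 10,201 nodes, and $R^*$ lies between 201 and 301. On the hypercube with $n=2^d$ nodes, $d+1\le R^*\le3d+1$. Both statements hold for all nominal weights.

*A directed backbone.* Suppose a cluster of $\gamma$ nodes contains an in-neighbor and an out-neighbor of every other node. Theorem 2 gives rank at most $\gamma+3$, provided some node outside the cluster starts away from the consensus value. No two-way link is needed.

*Sharpness of the ear condition.* Two odd ears do not suffice in Theorem 1, as the path on three nodes shows. Nor does any number of ears suffice without the parity condition.

To see this, take $k\ge3$, indices modulo $k$, and the links
$$c_j\to c_{j+1},\qquad c_j\to u_j\to v_j\to c_{j+1}.$$
Let $W$ be doubly stochastic, so that all masses are equal. The cluster $\{c_1,\dots,c_k\}$ has $k$ ears with disjoint interiors. A spanning circulation has flow $g_j>0$ along ear $j$ and flow $h_j\ge0$ on $c_j\to c_{j+1}$.

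Take $C=I$ and $x_0=e_{c_1}$. Rank deficiency would give a complex left eigenvector $q$ of $L_f$ with $q(c_1)=0$. Its eigenvalue $\lambda$ is real, because deleting $c_1$ leaves an acyclic graph and hence a triangular matrix. With $\theta_j=1-\lambda/(ng_j)$, the equations at $u_j$ and $v_j$ give
$$q(v_j)=\theta_jq(u_j),\qquad q(c_{j+1})=\theta_j^2q(u_j).$$
If $q(c_j)=0$, the equation at $c_j$ reads $(g_j+h_j\theta_j^2)q(u_j)=0$. So $q$ vanishes at $u_j$, $v_j$ and $c_{j+1}$. Going around the ring gives $q=0$, and $P_a$ has no solution.

## VI. Conclusions

We gave graph conditions under which admissible feedback, chosen with knowledge of the initial state, makes the data of a consensus network rank deficient for every initial state and observation matrix. They yield a sharp link count for digraphs and a complete criterion for bidirectional networks. On bidirectional networks, the optimal worst-case rank lies between $D+1$ and $3r+1$.

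Three questions remain open: the exact value of this rank, a complete criterion for digraphs, and the cost of a low rank in convergence speed.

## Appendix: Proof of Lemma 4

Regard $\varphi$ as a point of the circle of length $180^\circ$. On a thin band $|\sigma|\le\sigma_0$, the smallest eigenvalue of $MM^\top$ is simple. Its eigenline $\ell$ is continuous and equals the left kernel when $\sigma=0$.

The line $\ell$ cannot be oriented around the band. Indeed, $M(\varphi,0)$ maps $v(\varphi)^\perp$ isomorphically onto $\ell^\perp$. An orientation of $\ell$ would therefore orient $\operatorname{span}\{v(\varphi)\}$, contradicting $v(180^\circ)=-v(0)$.

If $M'$ is close enough to $M$, the corresponding eigenline $\ell'$ is defined on the band and is nowhere orthogonal to $\ell$. So it cannot be oriented around the band either. Moreover, $\det M'$ has opposite signs on the two boundary circles. Wherever $\det M'=0$, the line $\ell'$ is the left kernel of $M'$.

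Suppose that $y$ is not orthogonal to $\ell'$ at any zero of $\det M'$. Its projection then orients $\ell'$ on a neighborhood $\mathcal O$ of this compact zero set. Approximate $\det M'$ by a smooth function that has $0$ as a regular value, has the same boundary signs, and vanishes only in $\mathcal O$. The zero set of this function is a finite union of disjoint circles separating the two boundaries. One of these circles winds once around the band, and $\ell'$ is oriented along it. This is a contradiction. ∎
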